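\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{charter,fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,tabularx}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\mo}{\mathbf{m}}
\newcommand{\hg}{\hat{\mathbf{g}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{One Potential Suffices: A Short Convergence Proof for\\ Activation Quantization in Pipeline Parallelism}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
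\maketitle

\begin{abstract}
\noindent Quantizing the activations exchanged between pipeline stages saves bandwidth, but it biases the gradients. He et al.\ proved that momentum SGD with their quantizer, \textsc{TAH-Quant}, still converges at rate $\mathcal{O}(1/\sqrt{T})$ under a relative-error assumption. Their proof couples a descent inequality with a recursion for the error of the momentum. We give a simpler proof that needs no bound on this error. It uses a single potential, a quadratic upper model of the loss evaluated along the momentum. Each of the two updates of the optimizer contributes one short inequality, and their sum telescopes. The argument recovers the theorem on its whole parameter range and lowers its constants from $(8,8,24)$ to $(4,2,8)$. With no further work, it also gives the $\mathcal{O}(1/\sqrt{T})$ rate for every fixed momentum coefficient.
\end{abstract}

\section{Introduction}

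When a large model is trained in a pipeline over slow links, much of the time goes into sending activations from one stage to the next. \textsc{TAH-Quant}, due to He et al.~\cite{tah}, compresses these activations to three or four bits. The rounding errors pass through nonlinear layers, so the optimizer receives a biased gradient. The main theorem of that work~\cite[Theorem~4.5]{tah} shows that momentum SGD tolerates the bias if the relative error of the gradient stays below one. In this paper, we ask \textit{how directly this theorem can be proved.}

The obstacle is that a relative error close to one leaves little slack. If the squared bias is at most $1-\delta$ times the squared gradient, then only a fraction of order $\delta$ of the usual descent is guaranteed. Every loss in the analysis has to fit inside this margin.

He et al.\ treat the momentum as an estimate of the gradient and derive a recursion for its squared error. To stay within the margin, they tune Young's inequality to $\delta$. They then sum the recursion, rescale it, and insert it into a separately summed descent inequality. We show that the error recursion can be dropped altogether. Our contributions are as follows.

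\textbf{\underline{Contribution 1.}} We prove the theorem of He et al.\ in full by telescoping one inequality. The potential has explicit coefficients that do not involve $\delta$, and the only result quoted is the quadratic upper bound for smooth functions.

\textbf{\underline{Contribution 2.}} The same proof gives a stronger statement. The momentum coefficient is unrestricted, and the noise term is proportional to the learning rate. After tuning, the factor $\delta^{-5/4}$ in the leading term of the rate becomes $\delta^{-1}$.

\section{Preliminary and Related Work}

\textbf{Momentum SGD.} Let $f:\mathbb{R}^d\to\mathbb{R}$ be the loss, $\eta>0$ the learning rate and $\beta_1\in(0,1]$ the momentum coefficient. Starting from given vectors $\bx^0$ and $\mo^0$, the optimizer computes
\begin{equation}\label{eq:update}
\bx^{t}=\bx^{t-1}-\eta\,\mo^{t-1},\qquad
\mo^t=(1-\beta_1)\mo^{t-1}+\beta_1\hg^t,\qquad t\ge1,
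\end{equation}
where $\hg^t$ estimates $\nabla f(\bx^t)$. This is the recursion of~\cite{tah}, with the same indexing. For unbiased gradients, a common approach follows an auxiliary sequence that moves like plain SGD and bounds its distance from $\bx^t$~\cite{yang,liu,defazio,wang}. Kondo and Iiduka~\cite{kondo} use the simpler potential $f+A\|\mo\|^2$, also for unbiased gradients. At a fixed batch size, their bound keeps a variance term that does not vanish.

\textbf{Biased gradients.} Ajalloeian and Stich~\cite{ajalloeian} analyze SGD without momentum under a relative bound on the bias. We handle the bias as they do, by completing a square. With momentum, Beikmohammadi et al.~\cite{beik} and He et al.~\cite{tah} track the squared distance between the momentum and the gradient, a device also used by Cutkosky and Orabona~\cite{storm}. The residual term in~\cite[Theorem~1]{beik} does not shrink with $\eta$ or $\beta_1$, so that result does not imply the theorem studied here. The proof in~\cite{tah} is the only earlier proof of this theorem that we know.

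\textbf{Potentials with a cross term.} The closest earlier technique is that of Gadat, Panloup and Saadane~\cite[Section~3.1]{gadat}. Their Lyapunov function combines $f$, $\|\mo\|^2$ and $-\ip{\nabla f}{\mo}$, and they trace the last term to Haraux~\cite{haraux}. They prove almost sure convergence for unbiased gradients, decreasing steps and coercive $C^2$ losses. Our potential has the same three terms, and we claim no novelty for its form. Likewise, Alacaoglu et al.~\cite{alacaoglu} telescope an inner product with the momentum to avoid Young's inequality and auxiliary sequences for Adam-type methods. What we add is a choice of coefficients for which convexity alone handles the biased momentum update, and the short proof that results.

\section{Potential Construction}
\label{sec:potential}

Suppose that $\nabla f$ is $L$-Lipschitz. All norms are Euclidean. Write $\bu^t=\nabla f(\bx^t)$ and $\gamma=\eta/\beta_1$, and define
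\begin{equation}\label{eq:potential}
q_t(\bv)=L\gamma^2\|\bv\|^2-\gamma\ip{\bu^t}{\bv},
\qquad
V_t=f(\bx^t)+q_t(\mo^t).
\end{equation}
Three features explain this choice.

(\underline{\textbf{i}}) \textit{It is an upper model of the loss.} By smoothness, $V_t\ge f(\bx^t-\gamma\mo^t)$. The point $\bx^t-\gamma\mo^t$ is where the iterates would come to rest if all later gradient estimates were zero. Thus $V_t\ge\inf f$, even though $q_t$ can be negative.

(\underline{\textbf{ii}}) \textit{It is affine in the gradient.} When the weights move by $-\eta\mo$, the gradient changes by at most $L\eta\|\mo\|$. In $q_t(\mo)$ this change is paired only with $\mo$, so its cost is a multiple of $\|\mo\|^2$. The coefficient $L\gamma^2$ is chosen so that the damping factor $1-\beta_1$ pays this cost.

(\underline{\textbf{iii}}) \textit{It is convex in the momentum.} The momentum update is an average, so convexity separates the old momentum from the mean of the new gradient. No inner product between the momentum and the bias has to be estimated.

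\section{Theoretical Analysis}

We consider the minimization of $f(\bx)=\E_{\xi\sim\mathcal{D}}[F(\bx;\xi)]$ by~\eqref{eq:update}. At step $t$, a fresh sample $\xi^t$ defines the stochastic gradient $\bg^t=\nabla F(\bx^t;\xi^t)$, and the quantized pipeline returns $\hg^t$ in its place. We write $\E_t$ for the expectation conditional on everything before $\xi^t$ is drawn; this information determines $\bx^t$ and $\mo^{t-1}$. As in the bound of~\cite{tah}, $\bx^0$ and $\mo^0$ are fixed. If they are random, the results hold conditionally on them.

\subsection{Assumptions}

We use the four assumptions of~\cite{tah}.

\begin{assumption}[Lower Boundedness]\label{asp:lower}
The value $f_*=\inf_{\bx}f(\bx)$ is finite.
\end{assumption}

\begin{assumption}[$L$-Smoothness]\label{asp:smooth}
The gradient $\nabla f$ is Lipschitz on $\mathbb{R}^d$ with constant $L>0$.
\end{assumption}

\begin{assumption}[Stochastic Gradient]\label{asp:noise}
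There is $\sigma>0$ such that $\E_t[\bg^t]=\nabla f(\bx^t)$ and $\E_t\|\bg^t-\nabla f(\bx^t)\|^2\le\sigma^2$ at every step.
\end{assumption}

\begin{assumption}[Quantization Error]\label{asp:quant}
There is $\delta\in(0,1]$ such that, at every step,
\begin{align}
\|\hg^t-\bg^t\|^2&\le(1-\delta)\|\bg^t\|^2,\label{eq:sample}\\
\|\E_t[\hg^t]-\nabla f(\bx^t)\|^2&\le(1-\delta)\|\nabla f(\bx^t)\|^2.\label{eq:bias}
\end{align}
\end{assumption}

The quantizer enters the analysis only through Assumption~\ref{asp:quant}, which He et al.\ support by experiment. Integrating $\nabla f$ along a segment turns Assumption~\ref{asp:smooth} into the textbook bound~\cite[Lemma~1.2.3]{nesterov}
\begin{equation}\label{eq:upper}
f(\by)\le f(\bx)+\ip{\nabla f(\bx)}{\by-\bx}+\frac L2\|\by-\bx\|^2
\qquad\text{for all }\bx,\by\in\mathbb{R}^d.
\end{equation}

\subsection{Convergence Guarantees}

For $T\ge0$, let $G_T=\frac1{T+1}\sum_{t=0}^T\E\|\nabla f(\bx^t)\|^2$. The proofs of the next two results are in Appendix~\ref{app:proofs}.

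\begin{theorem}\label{thm:main}
Let Assumptions~\ref{asp:lower}--\ref{asp:quant} hold. For every $\beta_1\in(0,1]$ and $0<\eta\le\min\{\frac{\beta_1}{2L},\frac{\delta}{16L}\}$, the iterates~\eqref{eq:update} satisfy
\begin{equation}\label{eq:main}
G_T\le\frac{4\,(f(\bx^0)-f_*)}{\delta\eta\,(T+1)}
+\frac{2\,\|\mo^0-\nabla f(\bx^0)\|^2}{\delta\beta_1(T+1)}
+\frac{16L\eta\sigma^2}{\delta}.
\end{equation}
In particular, Theorem~4.5 of~\cite{tah} holds: whenever $\delta\in(0,1)$, $0<\beta_1<\frac{\delta}{24-12\delta}$ and $0<\eta\le\min\{\frac1{2L},\frac{\beta_1}{L}\sqrt{\delta/8}\}$,
\begin{equation}\label{eq:original}
G_T\le\frac{8\,(f(\bx^0)-f_*)}{\delta\eta\,(T+1)}
+\frac{8\,\|\mo^0-\nabla f(\bx^0)\|^2}{\delta\beta_1(T+1)}
+\frac{24\beta_1\sigma^2}{\delta}.
\end{equation}
\end{theorem}

\begin{corollary}\label{cor:rate}
Let Assumptions~\ref{asp:lower}--\ref{asp:quant} hold, and suppose that $\Delta=f(\bx^0)-f_*+(\delta/L)\|\mo^0-\nabla f(\bx^0)\|^2$ is positive.
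\begin{enumerate}
\item[(a)] For any $\beta_1\in(0,1]$, the choice $\eta^{-1}=2L/\beta_1+16L/\delta+2\sigma\sqrt{L(T+1)/\Delta}$ gives
\[
G_T\le\frac{74L\Delta}{\beta_1\delta^2(T+1)}+16\sqrt{\frac{L\Delta\sigma^2}{\delta^2(T+1)}}.
\]
\item[(b)] The choice $\beta_1^{-1}=24/\delta+\sigma\sqrt{\delta^{1/2}(T+1)/(L\Delta)}$ and $\eta^{-1}=2L+2^{3/2}L/(\delta^{1/2}\beta_1)$ gives
\[
G_T\le\frac{960L\Delta}{\delta^{5/2}(T+1)}+48\sqrt{\frac{L\Delta\sigma^2}{\delta^{5/2}(T+1)}}.
\]
\end{enumerate}
\end{corollary}

\textbf{Remark.} Part (b) is Corollary~4.6 of~\cite{tah} with explicit constants. Part (a) goes further in two ways. First, $\beta_1$ need not decrease with $T$, and it may take the customary value $0.1$, whereas~\eqref{eq:original} requires $\beta_1<1/12$. Second, the leading term scales as $\delta^{-1}$, as in the bound for biased SGD without momentum~\cite{ajalloeian}.

\section{Evaluation}

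Table~\ref{tab:compare} compares our proof with that of~\cite[Appendix~C]{tah}. Neither lemma of that appendix is used or reproved here.

\begin{table}[h]
\centering\small
\caption{The two proofs of~\eqref{eq:original}.}
\label{tab:compare}
\begin{tabularx}{\textwidth}{lXX}
\toprule
 & He et al.~\cite{tah} & This paper\\
\midrule
Inequalities summed over $t$ & two, then rescaled and combined & one\\
Momentum error & controlled by its own recursion & appears only at $t=0$\\
Change of the gradient & Young's inequality, weight $\delta\beta_1/2$ & Cauchy--Schwarz\\
Variance of $\hg^t$ & three-term split, using \eqref{eq:sample} and \eqref{eq:bias} & $\|\hg^t\|\le2\|\bg^t\|$\\
Squared step lengths & carried through both sums & cancel within each step\\
Constants in~\eqref{eq:original} & $8,\ 8,\ 24$ & $4,\ 2,\ 8$\\
\bottomrule
\end{tabularx}
\end{table}

\textbf{Source of the saving.} The earlier proof in effect works with $f+c\|\mo-\nabla f\|^2$ for a constant $c$. When the weights move, this square produces a product of the momentum error and the change of the gradient. Splitting that product uses up part of the margin $\delta$, and this is where the factor $\sqrt\delta$ in the learning rate arises. For comparison, at $\gamma=1/(2L)$ our potential equals $f+\frac\gamma2(\|\mo-\nabla f\|^2-\|\nabla f\|^2)$. Subtracting the squared gradient makes the potential affine in $\nabla f$, so the product does not occur.

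\section{Conclusion}

The convergence theorem for \textsc{TAH-Quant} follows from one telescoping inequality for a quadratic upper model of the loss. The proof does not need the momentum to approximate the gradient. It therefore has fewer steps, gives smaller constants, and covers every momentum coefficient.

\appendix

\section{Missing Proofs}
\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}

Recall from~\eqref{eq:potential} that $q_t(\bv)=L\gamma^2\|\bv\|^2-\gamma\ip{\bu^t}{\bv}$ and $V_t=f(\bx^t)+q_t(\mo^t)$, where $\bu^t=\nabla f(\bx^t)$ and $\gamma=\eta/\beta_1\ge\eta$. Since $L\gamma\le\frac12$, completing the square gives
\begin{equation}\label{eq:square}
q_t(\bv)\le\frac\gamma2\bigl(\|\bv-\bu^t\|^2-\|\bu^t\|^2\bigr).
\end{equation}
By~\eqref{eq:sample} we have $\|\hg^t\|\le2\|\bg^t\|$, so Assumption~\ref{asp:noise} gives
\begin{equation}\label{eq:moment}
\E_t\|\hg^t\|^2\le4\bigl(\|\bu^t\|^2+\sigma^2\bigr).
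\end{equation}
As $\nabla f$ is Lipschitz, induction shows that $\bx^t$ and $\mo^t$ are square integrable. Hence all expectations below are finite.

\begin{lemma}[One-step decrease]\label{lem:step}
Under the hypotheses of~\eqref{eq:main}, for every $t\ge1$,
\[
\E_t[V_t]\le V_{t-1}-\frac{\delta\eta}4\|\bu^t\|^2+4L\eta^2\sigma^2.
\]
\end{lemma}

\begin{proof}
Write $\mo=\mo^{t-1}$ and $\bh=\E_t[\hg^t]$.

\textit{Weight update.} Expand using $\beta_1\gamma=\eta$. Then apply~\eqref{eq:upper} to the bracket, and $\|\bu^{t-1}-\bu^t\|\le L\eta\|\mo\|$ to the term after it:
\begin{align}
&f(\bx^t)+(1-\beta_1)q_t(\mo)-V_{t-1}\nonumber\\
&\qquad=\bigl[f(\bx^t)-f(\bx^{t-1})+\eta\ip{\bu^{t-1}}{\mo}\bigr]
+(\gamma-\eta)\ip{\bu^{t-1}-\bu^t}{\mo}-L\gamma\eta\|\mo\|^2\nonumber\\
&\qquad\le L\eta\Bigl(\frac\eta2+(\gamma-\eta)-\gamma\Bigr)\|\mo\|^2\le0.\label{eq:weight}
\end{align}

\textit{Momentum update.} The vector $\mo^t$ is $(1-\beta_1)\mo+\beta_1\bh$ plus the centered term $\beta_1(\hg^t-\bh)$. Since $q_t$ is a convex quadratic,
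\begin{align}
\E_t[q_t(\mo^t)]
&=q_t\bigl((1-\beta_1)\mo+\beta_1\bh\bigr)+L\eta^2\,\E_t\|\hg^t-\bh\|^2\nonumber\\
&\le(1-\beta_1)q_t(\mo)+\beta_1q_t(\bh)+L\eta^2\,\E_t\|\hg^t\|^2.\label{eq:momentum}
\end{align}

Adding~\eqref{eq:weight} and~\eqref{eq:momentum} gives $\E_t[V_t]-V_{t-1}\le\beta_1q_t(\bh)+L\eta^2\,\E_t\|\hg^t\|^2$. By~\eqref{eq:square} and~\eqref{eq:bias}, the first term on the right is at most $-\frac{\delta\eta}2\|\bu^t\|^2$. By~\eqref{eq:moment} and $L\eta\le\delta/16$, the second is at most $\frac{\delta\eta}4\|\bu^t\|^2+4L\eta^2\sigma^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take expectations in Lemma~\ref{lem:step} and sum over $t=1,\dots,T$. Since $V_T\ge f(\bx^T-\gamma\mo^T)\ge f_*$ by~\eqref{eq:upper}, we get
\begin{equation}\label{eq:sum}
\frac{\delta\eta}4\sum_{t=1}^T\E\|\bu^t\|^2\le f(\bx^0)-f_*+q_0(\mo^0)+4L\eta^2\sigma^2T.
\end{equation}
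By~\eqref{eq:square} and $\gamma\ge\eta$, we have $q_0(\mo^0)\le\frac\gamma2\|\mo^0-\bu^0\|^2-\frac{\delta\eta}4\|\bu^0\|^2$, which supplies the term $t=0$ of the sum. Dividing by $\delta\eta(T+1)/4$ proves~\eqref{eq:main}.

The hypotheses of~\eqref{eq:original} give $L\eta\le\beta_1/2\le\delta/24$. So~\eqref{eq:main} applies, and its last term is at most $8\beta_1\sigma^2/\delta$. This proves~\eqref{eq:original}, with constants $(4,2,8)$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:rate}}

\begin{proof}
Write $\be=\mo^0-\bu^0$.

(a) The chosen $\eta$ is admissible in~\eqref{eq:main}. Let $R=\sqrt{L\Delta\sigma^2/(\delta^2(T+1))}$. Since $f(\bx^0)-f_*\le\Delta$ and $\|\be\|^2\le L\Delta/\delta$, the three terms of~\eqref{eq:main} are at most
\[
\frac{72L\Delta}{\beta_1\delta^2(T+1)}+8R,\qquad
\frac{2L\Delta}{\beta_1\delta^2(T+1)},\qquad 8R.
\]

(b) Here $L\gamma\le\sqrt{\delta/8}\le\frac12$ and $\beta_1\le\delta/24$, so~\eqref{eq:sum} holds. Substituting $\|\be\|^2\le L\Delta/\delta$ into~\eqref{eq:original} would lose a factor $\delta^{-1/2}$, so we bound $q_0(\mo^0)$ directly. Taking $\bx=\bx^0$ and $\by=\bx^0-\bu^0/L$ in~\eqref{eq:upper} gives $\|\bu^0\|^2\le2L(f(\bx^0)-f_*)$. Therefore
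\[
q_0(\mo^0)\le(2L\gamma^2-\gamma)\|\bu^0\|^2+2L\gamma^2\|\be\|^2+\gamma\|\bu^0\|\|\be\|
\le3L\gamma^2\|\be\|^2+\frac{\|\bu^0\|^2}{4L}\le\frac\Delta2.
\]
Also $\frac{\delta\eta}4\|\bu^0\|^2\le\Delta/2$. Add this to~\eqref{eq:sum}, and use $\eta^{-1}\le5L/(\delta^{1/2}\beta_1)$ and $L\eta\le\beta_1/2$:
\[
G_T\le\frac{8\Delta}{\delta\eta(T+1)}+\frac{16L\eta\sigma^2}\delta
\le\frac{40L\Delta}{\delta^{3/2}\beta_1(T+1)}+\frac{8\beta_1\sigma^2}\delta.
\]
Let $S=\sqrt{L\Delta\sigma^2/(\delta^{5/2}(T+1))}$. By the choice of $\beta_1$, the first term on the right equals $960L\Delta/(\delta^{5/2}(T+1))+40S$, and the second is at most $8S$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{tah}
G.~He, Y.~Cao, Y.~He, T.~Bai, K.~Chen, K.~Yuan, and B.~Yuan.
TAH-Quant: Effective activation quantization in pipeline parallelism over slow network.
arXiv:2506.01352, 2025.

\bibitem{yang}
T.~Yang, Q.~Lin, and Z.~Li.
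Unified convergence analysis of stochastic momentum methods for convex and non-convex optimization.
arXiv:1604.03257, 2016.

\bibitem{liu}
Y.~Liu, Y.~Gao, and W.~Yin.
An improved analysis of stochastic gradient descent with momentum.
In \emph{NeurIPS}, 2020. arXiv:2007.07989.

\bibitem{defazio}
A.~Defazio.
Momentum via primal averaging: Theoretical insights and learning rate schedules for non-convex optimization.
arXiv:2010.00406, 2020.

\bibitem{wang}
Z.~Wang and A.~Yurtsever.
Generalized stochastic gradient descent with momentum methods for smooth optimization.
arXiv:2602.23444, 2026.

\bibitem{kondo}
Y.~Kondo and H.~Iiduka.
Accelerating SGDM via learning rate and batch size schedules: A Lyapunov-based analysis.
\emph{Transactions on Machine Learning Research}, 2026. arXiv:2508.03105.

\bibitem{ajalloeian}
A.~Ajalloeian and S.~U. Stich.
On the convergence of SGD with biased gradients.
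arXiv:2008.00051, 2020.

\bibitem{beik}
A.~Beikmohammadi, S.~Khirirat, and S.~Magn\'usson.
Parallel momentum methods under biased gradient estimations.
arXiv:2403.00853, 2024.

\bibitem{storm}
A.~Cutkosky and F.~Orabona.
Momentum-based variance reduction in non-convex SGD.
In \emph{NeurIPS}, 2019. arXiv:1905.10018.

\bibitem{gadat}
S.~Gadat, F.~Panloup, and S.~Saadane.
Stochastic heavy ball.
\emph{Electronic Journal of Statistics}, 12, 2018. arXiv:1609.04228.

\bibitem{haraux}
A.~Haraux.
\emph{Syst\`emes dynamiques dissipatifs et applications}.
Masson, 1991.

\bibitem{alacaoglu}
A.~Alacaoglu, Y.~Malitsky, P.~Mertikopoulos, and V.~Cevher.
A new regret analysis for Adam-type algorithms.
In \emph{ICML}, 2020. arXiv:2003.09729.

\bibitem{nesterov}
Y.~Nesterov.
\emph{Introductory Lectures on Convex Optimization: A Basic Course}.
Kluwer, 2004.

\end{thebibliography}

\end{document}
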